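# The maxiset of warped wavelet thresholding beyond Muckenhoupt weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study hard thresholding in a warped wavelet basis for a Gaussian white noise model with known variance function $g$. Chesneau (2004) identified the $\mathbb L^p$ maxiset of this procedure as the intersection of a Besov space and a weak Besov space, when $p>1$ and a weight $w$ attached to $g$ belongs to the Muckenhoupt class $\mathcal A_p$. In a first part, we determine the maxiset for all $1\le p<\infty$ without this hypothesis. With the Haar basis we cover every $g$ for which the warping is defined, and with smoother wavelets every doubling $w$. In a second part, we give a necessary and sufficient condition for the maxiset to have its classical form. We verify it for a class of weights strictly larger than $\mathcal A_p$, defined through the Hausdorff content of dimension $1/2$. An example shows that the classical form can fail for a weight which belongs to $\mathcal A_r$ for every $r>p$.

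**Keywords:** maxisets, thresholding rules, warped bases, weak Besov spaces, Muckenhoupt weights, Hausdorff content.

**AMS:** 62G05, 62G20, 42C40, 41A46.

## 1 Introduction

We consider the recovery of a function $f$ from the observation of

$$dY_t=f(t)\,dt+\frac1{\sqrt n}\,g(t)\,dB_t,\qquad t\in[0,1],\tag{1}$$

where $B$ is a Brownian motion and $g>0$ is known. This model is the continuous counterpart of regression with an inhomogeneous design or variance (Brown and Low (1996)).

The maxiset of a procedure is the set of all functions which it estimates at a prescribed rate. Cohen, DeVore, Kerkyacharian and Picard (2001) and Kerkyacharian and Picard (2000) computed it for hard thresholding in unconditional bases with Temlyakov's property. Warped wavelets have these two properties under a Muckenhoupt condition (García-Cuerva and Martell (2001), Kerkyacharian and Picard (2004, 2006)). From this, Chesneau (2004, Theorem 6.1; see also Chesneau (2007)) obtained the following result, written in the notation of Section 2. If $p>1$, $g,1/g\in\mathbb L^2$, $w\in\mathcal A_p$ and $C_1\kappa^2\ge8p$, then the maxiset of warped hard thresholding is

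$$MS=\mathcal B\cap\mathcal W,\tag{2}$$

where $\mathcal B$ is a Besov space and $\mathcal W$ a weak Besov space. (We take $w$ and $C_1$ as they are used in the proof of that theorem.)

Later work on warped bases treats other rules and other errors: see Brutti (2008), Pham Ngoc (2009) and Kulik and Raimondo (2009). Antoniadis, Pensky and Sapatinas (2014) study minimax rates for designs with zeros. Autin, Freyermuth and von Sachs (2014) study how block rules and threshold values affect $\mathbb L^2$ maxisets. To our knowledge, the maxiset of the warped procedure has not been determined outside $\mathcal A_p$. The classical argument does not reach this case, since the warped system need not even be a Schauder basis (see Kazarian, Kazaryan and San Antolín (2014) for the Haar system).

The aim of this paper is to remove the Muckenhoupt hypothesis, keeping the same estimator and the same rate. We allow any $g$ with $1/g\in\mathbb L^2$ for the Haar basis, and any doubling $w$ for the other bases.

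In a first part, we prove that $MS=\mathcal T\cap\mathcal N$ (see Theorem 4.1 below). The set $\mathcal T$ describes the error of thresholding without noise. The set $\mathcal N$ imposes the weak Besov bound only on bands of coefficients whose width is that of the noise. We use the independence of the empirical coefficients in place of unconditionality.

In a second part, we find a necessary and sufficient condition for (2) (see Theorem 5.1 below), and we verify it for a class of weights strictly larger than $\mathcal A_p$ (see Theorem 6.1 below). For instance, if $g(x)=x^\gamma$, then (2) holds for all $\gamma<1/2$ and $p>1$, whereas $\mathcal A_p$ requires $\gamma<(p-1)/(2p)$. The last section shows that (2) is false in general. The weak Besov bound can be exceeded by a factor $\sqrt{\ln(1/u)}$, and this is the largest possible excess.

Two questions are not settled here. We do not determine the maxiset for continuous wavelets when the stability condition (S) of Section 3 fails. Also, our counterexample to (2) concerns the Haar basis only.

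## 2 Maxiset point of view and the warped procedure

Throughout, $1\le p<\infty$, $0<\alpha<1$ and $q=(1-\alpha)p$. The norm of $\mathbb L^p([0,1])$ is $\|\cdot\|$.

**Notations:** Positive constants $c,C$ may depend on $p,\alpha,\kappa,g$, on the basis, and on $f$ once $f$ is fixed. We write $a\asymp b$ for $cb\le a\le Cb$. Statements involving $n$ are meant for $n$ large.

### 2.1 Warped wavelet bases

Let $\{\psi_\lambda\}$ be either the Haar basis of $\mathbb L^2([0,1])$, or the orthonormal basis of Cohen, Daubechies and Vial (1993) built on a continuous Daubechies wavelet. The level of $\lambda$ is $|\lambda|$, and the scaling functions are counted in the coarsest level. We use the following standard facts, in which $j=|\lambda|$.

- **(W1)** $|\psi_\lambda|\le C2^{j/2}$, and $\psi_\lambda$ vanishes outside a closed interval $S_\lambda\subset[0,1]$ with endpoints in $2^{-j}\mathbb Z$ and length $\asymp2^{-j}$. Each point lies in at most $C$ intervals $S_\lambda$ of a given level.
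- **(W2)** The $\psi_\lambda$ are obtained by dilation and translation from finitely many functions. Except in the Haar case, these have a common modulus of continuity $\varpi$.
- **(W3)** The kernel $\sum_{|\lambda|\le J}\psi_\lambda(y)\psi_\lambda(y')$ vanishes for $|y-y'|>C2^{-J}$, and its integral in $y'$ is $1$.

Let $g$ be measurable, with values in $(0,\infty)$, and such that $C_1=\int_0^1g^{-2}<\infty$. Put

$$G(x)=\frac1{C_1}\int_0^xg^{-2},\qquad w=(G^{-1})'=C_1\,g^2\circ G^{-1},\qquad \mu(dy)=w(y)\,dy .$$

The warped wavelets and their weights are

$$e_\lambda=\psi_\lambda\circ G,\qquad\omega_\lambda=\|e_\lambda\|^p,\qquad\omega(A)=\sum_{\lambda\in A}\omega_\lambda .$$

The measure $\mu$ is a probability, and $\|F\circ G\|=\|F\|_{\mathbb L^p(\mu)}$. In geometrical arguments we use the variable $y=G(x)$, which identifies $e_\lambda$ with $\psi_\lambda\in\mathbb L^p(\mu)$.

### 2.2 The hard thresholding estimator

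The signals are the functions $f\in\mathbb L^p$ with $f/g^2\in\mathbb L^1$. The second condition makes the coefficients well defined, and it is automatic when $w\in\mathcal A_p$. If $g\notin\mathbb L^2$, we understand (1) as the observation of $g^{-2}dY$. The empirical coefficients are

$$\hat\beta_\lambda=\frac1{C_1}\int_0^1e_\lambda g^{-2}\,dY=\beta_\lambda+\sigma_nz_\lambda,\qquad\beta_\lambda=\int_0^1(f\circ G^{-1})\psi_\lambda,\qquad\sigma_n=\frac1{\sqrt{C_1n}},$$

where the $z_\lambda$ are independent $\mathcal N(0,1)$ variables.

Let $c_n=\sqrt{\ln n/n}$ and $t_n=\kappa c_n$ with $\kappa>0$. Define $J_n$ by $2^{J_n}\le c_n^{-2}<2^{J_n+1}$, and let $\Lambda_n=\{|\lambda|\le J_n\}$. The estimator and its noiseless version are

$$\hat f_n=\sum_{\lambda\in\Lambda_n}\hat\theta_\lambda e_\lambda,\quad\hat\theta_\lambda=\hat\beta_\lambda1_{\{|\hat\beta_\lambda|\ge t_n\}},\qquad T_nf=\sum_{\lambda\in\Lambda_n}\beta_\lambda1_{\{|\beta_\lambda|\ge t_n\}}e_\lambda .$$

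The maxiset is

$$MS=\{f:\ \mathbb E\|\hat f_n-f\|^p=O(c_n^{\alpha p})\}.$$

Put $\tau_n=t_n/\sigma_n=\kappa\sqrt{C_1\ln n}$ and $\ell(u)=\sqrt{\ln(e+1/u)}$. Then $J_{n+1}-J_n\in\{0,1\}$ and

$$2^{J_n/2}\asymp t_n^{-1},\quad\tau_n\asymp\ell(t_n),\quad0<t_n-t_{n+1}\le\frac{t_n}n,\quad0<\sigma_n-\sigma_{n+1}\le\frac{\sigma_n}n.\tag{3}$$

### 2.3 Function spaces

The Besov space and the weak Besov space in (2) are

$$\mathcal B=\Big\{f:\ \sup_J2^{J\alpha/2}\Big\|f-\sum_{|\lambda|\le J}\beta_\lambda e_\lambda\Big\|<\infty\Big\},\qquad\mathcal W=\Big\{f:\ \sup_{u>0}u^q\,\omega\{|\beta_\lambda|\ge u\}<\infty\Big\}.$$

**Definition 2.1.** We call $[u,u+u/\ell(u)]$ the *band at $u$*, and we set

$$\mathcal T=\{f:\ \|f-T_nf\|=O(t_n^\alpha)\},$$

$$\mathcal N=\Big\{f:\ \sup_{u>0}u^q\,\omega\{u\le|\beta_\lambda|\le u+u/\ell(u)\}<\infty\Big\}.$$

Clearly $\mathcal W\subset\mathcal N$. An interval $[v,2v]$ is covered by at most $C\ell(v)$ bands at points of $[v,2v]$. Summing over $v=2^iu$, $i\ge0$, we get

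$$f\in\mathcal N\ \Longrightarrow\ \omega\{|\beta_\lambda|\ge u\}\le C\ell(u)u^{-q}\quad\text{for all }u>0.\tag{4}$$

## 3 Geometrical properties of warped bases

We need stability only within each level.

**Definition 3.1 (Level stability).** Condition (S) holds if, for all $j$ and all real $a_\lambda$,

$$\sum_{|\lambda|=j}|a_\lambda|^p\,2^{jp/2}\mu(S_\lambda)\le C\Big\|\sum_{|\lambda|=j}a_\lambda e_\lambda\Big\|^p.\tag{S}$$

Recall that $w$ is *doubling* if $\mu(I)\le C\mu(I')$ for all intervals $I'\subset I\subset[0,1]$ with $|I'|\ge|I|/2$. For $r>1$, it belongs to $\mathcal A_r$ if $\mu(I)\big(\int_Iw^{-1/(r-1)}\big)^{r-1}\le C|I|^r$ for all intervals $I\subset[0,1]$. Every $\mathcal A_r$ weight is doubling.

**Lemma 3.1.** *Condition (S) holds for the Haar basis and every $g$. It holds for the other bases whenever $w$ is doubling.*

*Proof.* The Haar functions of a level $j\ge1$ have disjoint supports and constant modulus $2^{j/2}$. The coarsest level is handled by equivalence of norms in finite dimension.

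For continuous wavelets, let $v=\sum_{|\lambda|=j}a_\lambda\psi_\lambda$. Then $|a_\lambda|=|\int v\psi_\lambda|\le C2^{-j/2}\sup_{S_\lambda}|v|$. After rescaling, $v|_{S_\lambda}$ lies in one of finitely many finite-dimensional spaces of continuous functions, whose unit balls are equicontinuous. Hence $|v|\ge c2^{j/2}|a_\lambda|$ on a subinterval of $S_\lambda$ of length at least $c2^{-j}$. By doubling, this subinterval has measure at least $c\mu(S_\lambda)$. We sum over $\lambda$, using the bounded overlap. $\square$

**Lemma 3.2.** *Under (S), we have $\omega_\lambda\asymp2^{|\lambda|p/2}\mu(S_\lambda)$ and, uniformly over finite sets $A$,*

$$\Big\|\sum_{\lambda\in A}|e_\lambda|\Big\|^p\asymp\Big\|\max_{\lambda\in A}|e_\lambda|\Big\|^p\asymp\omega(A).\tag{5}$$

*Proof.* The first claim follows from (W1) and from (S) with one coefficient. It implies that $E_\lambda=\{|\psi_\lambda|\ge c2^{|\lambda|/2}\}$ satisfies $\mu(E_\lambda)\asymp\mu(S_\lambda)$ when $c$ is small.

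We now use the geometric series argument of Temlyakov (1998). For any sets $F_\lambda\subset S_\lambda$, (W1) gives pointwise

$$\Big(\sum_A2^{|\lambda|/2}1_{F_\lambda}\Big)^p\asymp\max_A2^{|\lambda|p/2}1_{F_\lambda}\asymp\sum_A2^{|\lambda|p/2}1_{F_\lambda}.$$

Integrate with $F_\lambda=S_\lambda$ for the upper bounds, and with $F_\lambda=E_\lambda$ for the lower bounds. $\square$

Inequality (5) gives no lower bound for sums with signs. Cancellations between levels remain possible, and they are the subject of Sections 5 to 7.

## 4 Maxiset associated with the warped procedure

Here is the main theorem of the first part.

**Theorem 4.1.** *Assume (S). If $C_1\kappa^2\ge\alpha p$, then*

$$\mathbb E\|\hat f_n-f\|^p=O\Big(\Big(\frac{\ln n}n\Big)^{\alpha p/2}\Big)\iff f\in\mathcal T\cap\mathcal N .$$

*Moreover $MS\cap\mathcal W=\mathcal B\cap\mathcal W$, and every $f\in MS$ satisfies the bound in (4). If $C_1\kappa^2<\alpha p$, then $MS$ is empty.*

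### 4.1 Proof of Theorem 4.1

We write $t,\sigma,\tau$ for $t_n,\sigma_n,\tau_n$.

#### 4.1.1 The stochastic error

Let $C_1\kappa^2\ge\alpha p$. We claim that

$$f\in\mathcal N\ \Longrightarrow\ \mathbb E\|\hat f_n-T_nf\|^p\le Ct^{\alpha p}.\tag{6}$$

Put $\zeta_\lambda=\hat\theta_\lambda-\beta_\lambda1_{\{|\beta_\lambda|\ge t\}}$. Comparing $|\beta_\lambda|$ and $|\hat\beta_\lambda|$ with $t$ gives

$$|\zeta_\lambda|\le\sigma|z_\lambda|1_{\{|\beta_\lambda|\ge t\}}+(t+\sigma|z_\lambda|)1_{\{\sigma|z_\lambda|\ge||\beta_\lambda|-t|\}}.$$

The Gaussian density satisfies $\phi(d+s)\le e^{-d^2/2}\phi(s)$ for $d,s\ge0$. So if $0\le d\le\tau$ and $||\beta_\lambda|-t|\ge d\sigma$, then

$$(\mathbb E|\zeta_\lambda|^p)^{1/p}\le C\sigma1_{\{|\beta_\lambda|\ge t\}}+Cte^{-d^2/(2p)}.$$

Minkowski's inequality at each point, followed by (5), gives for $A\subset\Lambda_n$

$$R(A):=\Big(\mathbb E\Big\|\sum_A\zeta_\lambda e_\lambda\Big\|^p\Big)^{1/p}\le C\omega(A)^{1/p}\max_A(\mathbb E|\zeta_\lambda|^p)^{1/p}.$$

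We split $\Lambda_n$ into four parts, and recall that $1-q/p=\alpha$.

1. *$|\beta_\lambda|\le\sigma/\tau$.* Take $d=\tau-1/\tau$ and use $\omega(\Lambda_n)\le C2^{J_np/2}\le Ct^{-p}$. Then $R\le Ce^{-\tau^2/(2p)}\le Cn^{-\alpha/2}\le Ct^\alpha$.

2. *$\sigma/\tau<|\beta_\lambda|<t/2$.* By (4), the weight is at most $C\tau^{1+2q}t^{-q}$. With $d=\tau/2$ we get $R\le Ct^\alpha\tau^{(1+2q)/p}e^{-\tau^2/(8p)}\le Ct^\alpha$.

3. *$t/2\le|\beta_\lambda|\le2t$.* Split again according to the integer part $d$ of $||\beta_\lambda|-t|/\sigma$. By (3), each piece is covered by a bounded number of bands, so its weight is at most $Ct^{-q}$. Hence
$$R\le Ct^{-q/p}\sum_{0\le d\le\tau}\big(\sigma+te^{-d^2/(2p)}\big)\le Ct^\alpha .$$

4. *$|\beta_\lambda|>2t$.* Take $d=\tau$. By (4), $R\le C\sigma(\tau t^{-q})^{1/p}\le Ct^\alpha$.

This proves (6).

#### 4.1.2 A lower bound for the risk

Let $v_\lambda=\inf_{b\in\mathbb R}\mathbb E|\hat\theta_\lambda-b|^p$. Fix $x$ and $\lambda\in\Lambda_n$, and condition on all the other empirical coefficients. By independence, $\mathbb E|\hat f_n(x)-f(x)|^p\ge v_\lambda|e_\lambda(x)|^p$. Therefore

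$$\mathbb E\|\hat f_n-f\|^p\ge\int_0^1\max_{\lambda\in\Lambda_n}v_\lambda|e_\lambda(x)|^p\,dx.\tag{7}$$

Put $\pi_\lambda=\mathbb P(|\hat\beta_\lambda|\ge t)$. Separating the cases $|b|\ge t/2$ and $|b|<t/2$, we find

$$v_\lambda\ge(t/2)^p\min(\pi_\lambda,1-\pi_\lambda).\tag{8}$$

If $t\le|\beta_\lambda|\le t+\sigma$, then $\pi_\lambda\ge1/2$ and $1-\pi_\lambda\ge\mathbb P(-2<z_\lambda<-1)$. So (5), (7) and (8) give

$$f\in MS\ \Longrightarrow\ \omega\{\lambda\in\Lambda_n:\ t_n\le|\beta_\lambda|\le t_n+\sigma_n\}\le Ct_n^{-q}.\tag{9}$$

#### 4.1.3 The levels above $J_n$

We next show that

$$f\in MS\ \Longrightarrow\sum_{\lambda\notin\Lambda_n,\ |\beta_\lambda|\ge t_n}|\beta_\lambda|^p\omega_\lambda\le Ct_n^{\alpha p}.\tag{10}$$

We have $\mathbb E\hat\theta_\lambda=m_n(\beta_\lambda)$, where

$$m_n(\beta)=\beta-\int_{-t}^t\frac s\sigma\,\phi\Big(\frac{s-\beta}\sigma\Big)ds .$$

The derivatives of this expression in $t$ and in $\sigma$ are bounded by $2t/\sigma$. By (3), $\sup_\beta|m_n(\beta)-m_{n-1}(\beta)|\le C\tau t/n$. Since $\sum_{\Lambda_n}|e_\lambda|\le C/t$, it follows that

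$$\Big\|\sum_{\Lambda_{n-1}}(m_n-m_{n-1})(\beta_\lambda)e_\lambda\Big\|\le C\tau/n\le Ct^\alpha .$$

For $j$ large, take $n=n_j$, the first integer with $J_n=j$. By Jensen's inequality, both $\mathbb E\hat f_n$ and $\mathbb E\hat f_{n-1}$ are within $Ct^\alpha$ of $f$. Subtracting them gives

$$\Big\|\sum_{|\lambda|=j}m_n(\beta_\lambda)e_\lambda\Big\|\le Ct^\alpha .$$

If $|\beta_\lambda|\ge t$, then $|\beta_\lambda-m_n(\beta_\lambda)|\le t(1-\pi_\lambda)\le|\beta_\lambda|/2$. Thus (S) yields

$$\sum_{|\lambda|=j,\ |\beta_\lambda|\ge t_{n_j}}|\beta_\lambda|^p\omega_\lambda\le C2^{-j\alpha p/2}.$$

For a general $n$ and $j>J_n$, we have $t_{n_j}<t_n$. Summing over these $j$ proves (10).

#### 4.1.4 Conclusion

Let $f\in MS$. By (9) and (10), we have $\omega\{t_n\le|\beta_\lambda|\le t_n+\sigma_n\}\le Ct_n^{-q}$, with no restriction on the level. For small $u$, (3) shows that the band at $u$ is covered by a bounded number of these intervals, with $t_n\asymp u$. For $u$ bounded away from zero, (10) with one fixed $n$ gives $\omega\{|\beta_\lambda|\ge u\}\le Cu^{-p}\le Cu^{-q}$. Hence $MS\subset\mathcal N$. Together with (6), this proves $MS=\mathcal T\cap\mathcal N$ when $C_1\kappa^2\ge\alpha p$.

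If $f\in\mathcal W$, a dyadic splitting of the moduli and (5) give

$$\Big\|\sum_{\lambda\in\Lambda_n,\ |\beta_\lambda|<t}\beta_\lambda e_\lambda\Big\|\le C\sum_{i\ge0}(2^{-i}t)^{1-q/p}\le Ct^\alpha .$$

So $\mathcal T\cap\mathcal W=\mathcal B\cap\mathcal W$. Since $\mathcal W\subset\mathcal N$, this set equals $MS\cap\mathcal W$.

Finally, let $C_1\kappa^2<\alpha p$ and let $f$ be arbitrary. We always have $\pi_\lambda\ge\mathbb P(z_\lambda\ge\tau)$. If $\pi_\lambda>3/4$, then for every $b$ the event $\{|\hat\beta_\lambda|\ge t,\ |\hat\beta_\lambda-b|\ge\sigma/2\}$ has probability at least $1/4$. With (8), this gives $v_\lambda\ge c\sigma^p\mathbb P(z_\lambda\ge\tau)$ in all cases.

By (W3) and the Cauchy–Schwarz inequality, $\sum_{\Lambda_n}e_\lambda^2\ge c2^{J_n}$. As $\sum_{\Lambda_n}|e_\lambda|\le C2^{J_n/2}$, we get $\max_{\Lambda_n}|e_\lambda|\ge c/t$. Then (7) bounds the risk from below by $c\tau^{-p}\mathbb P(z_\lambda\ge\tau)=n^{-C_1\kappa^2/2+o(1)}$. So $f\notin MS$. $\square$

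## 5 A criterion for the classical form of the maxiset

A *signed set* is a nonempty finite set $A$ of indices, together with signs $\varepsilon_\lambda=\pm1$. We write

$$h_A=\sum_{\lambda\in A}\varepsilon_\lambda e_\lambda,\qquad\omega^*(A)=\max_{\lambda\in A}\omega_\lambda .$$

**Theorem 5.1.** *Assume (S) and $C_1\kappa^2\ge\alpha p$. Then $MS=\mathcal B\cap\mathcal W$ if and only if there is a constant $C$ such that, for every $J\ge0$ and every signed set $A\subset\{|\lambda|\le J\}$,*

$$\omega(A)\le C\big(\|h_A\|^p+\omega^*(A)+2^{Jq/2}\big).\tag{D}$$

*If (D) fails, then $MS$ contains $\mathcal B\cap\mathcal W$ and also a bounded function outside $\mathcal W$.*

**Remark 5.1.** Without its last two terms, (D) is a weighted superdemocracy inequality, of the kind studied by Dilworth, Kutzarova, Temlyakov and Wallis (2018).

### 5.1 Proof of Theorem 5.1

By Theorem 4.1, identity (2) is equivalent to $MS\subset\mathcal W$.

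#### 5.1.1 Sufficiency

Assume (D) and let $f\in MS$. Let $0<\delta<1$, and take $n<n'$ with $J_n=J_{n'}$ and $t_n\le(1+\delta)t_{n'}$. Consider

$$A=\{\lambda\in\Lambda_n:\ t_{n'}\le|\beta_\lambda|<t_n\},\qquad\varepsilon_\lambda=\operatorname{sign}\beta_\lambda .$$

Then $\sum_A\beta_\lambda e_\lambda=T_{n'}f-T_nf$, and $|\beta_\lambda/t_{n'}-\varepsilon_\lambda|\le\delta$ on $A$. Since $f\in\mathcal T$, (5) gives

$$\|h_A\|^p\le Ct_n^{-q}+C\delta^p\omega(A).$$

We also have $\omega^*(A)\le Ct_n^{-q}$ because $f\in\mathcal N$, and $2^{J_nq/2}\le Ct_n^{-q}$. For a small fixed $\delta$, (D) therefore gives $\omega(A)\le Ct_n^{-q}$. Adding the higher levels by (10), we obtain

$$\omega\{t_{n'}\le|\beta_\lambda|<t_n\}\le Ct_n^{-q}.$$

The same bound holds when $n'=n+1$ and $J_{n'}\ne J_n$, because $[t_{n+1},t_n)$ lies in one band.

For small $u$, (3) shows that $[u,2u)$ is covered by a bounded number of intervals of these two kinds. So $\omega\{u\le|\beta_\lambda|<2u\}\le Cu^{-q}$. For the other values of $u$, this bound follows from (4). A dyadic summation gives $f\in\mathcal W$.

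#### 5.1.2 A rearrangement lemma

For the converse, we first turn one cancelling sum into a sum all of whose partial sums cancel.

**Lemma 5.1.** *Under (S), every signed set $A$ can be ordered so that each initial segment $A'$ satisfies*

$$\|h_{A'}\|^p\le C\Big(\|h_A\|^p+\sqrt{\omega(A)\,\omega^*(A)}\Big).$$

*Proof.* For $j\in\mathbb Z$, let $h_j$ be the part of $h_A$ with levels at most $j$. We have $|h_j|\le C2^{j/2}$, and $h_j=h_A$ outside the intervals $S_\lambda$ with $\lambda\in A$, $|\lambda|>j$. Hence

$$\|h_j\|^p\le\|h_A\|^p+Cb_j,\qquad b_j=\sum_{\lambda\in A,\ |\lambda|>j}2^{-(|\lambda|-j)p/2}\omega_\lambda .$$

Moreover $\sum_jb_j\le C\omega(A)$.

Let $M=\lceil(\omega(A)/\omega^*(A))^{1/2}\rceil$. Divide $\mathbb Z$ into runs of $M$ consecutive integers, and choose in each run a $j$ with $b_j\le C\omega(A)/M$. Two successive chosen integers $j<j'$ define a block $\{\lambda\in A:j<|\lambda|\le j'\}$, which has at most $2M$ levels. Order the blocks by level, and order each block by the left endpoints of the $S_\lambda$.

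Suppose that $A'$ ends in the block $(j,j']$, at an index with left endpoint $y$. Then

$$\big|h_{A'}-h_j-(h_{j'}-h_j)1_{[0,y)}\big|\le\sum|\psi_\lambda|,$$

where the sum is over the indices of this block with $y\in S_\lambda$. There are at most $CM$ of them. By (5),

$$\|h_{A'}\|^p\le C\big(\|h_A\|^p+\omega(A)/M+M\omega^*(A)\big),$$

which is the claim. $\square$

#### 5.1.3 Construction of a signal

We then spread the moduli of such a sum over many bands.

**Lemma 5.2.** *Assume (S). Let $A_\nu\subset\{|\lambda|\le L_\nu\}$, $\nu\ge1$, be disjoint ordered signed sets, and define $u_\nu$ by $\omega(A_\nu)=\nu u_\nu^{-q}$. Suppose that $\sum_\nu u_\nu2^{L_\nu/2}<\infty$ and that, for $\nu$ large:*

- *$\|h_{A'}\|^p\le Cu_\nu^{-q}$ for every initial segment $A'$ of $A_\nu$;*
- *$\ell(u_\nu)\ge c\nu$ and $u_{\nu+1}\le u_\nu/4$.*

*Then there is a bounded $f\in\mathcal T\cap\mathcal N$ such that $u_\nu^q\,\omega\{|\beta_\lambda|\ge u_\nu\}\ge\nu$ for all large $\nu$.*

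*Proof.* After discarding finitely many sets, we may assume that the hypotheses hold for all remaining $\nu$, and that $2u_\nu2^{L_\nu/2}\le\kappa$. Taking differences of consecutive initial segments shows that $\omega^*(A_\nu)\le Cu_\nu^{-q}$.

Write $A_\nu=\{\lambda_1,\lambda_2,\dots\}$ in its order, and put

$$\beta_{\lambda_i}=\varepsilon_{\lambda_i}u_\nu\Big(2-\frac{\omega\{\lambda_1,\dots,\lambda_i\}}{\omega(A_\nu)}\Big).$$

All other coefficients are zero. On $A_\nu$ the moduli decrease and lie in $[u_\nu,2u_\nu)$. The series $f=\sum_\nu\sum_{A_\nu}\beta_\lambda e_\lambda$ converges uniformly, since its $\nu$th term is bounded by $Cu_\nu2^{L_\nu/2}$. So $f$ is bounded, has the prescribed coefficients, and satisfies the last claim.

The band at $u$ meets $[u_\nu,2u_\nu)$ for at most one $\nu$. In that case $u\asymp u_\nu$, and the band has length at most $Cu_\nu/\nu$. Its weight is therefore at most $C\omega(A_\nu)/\nu+\omega^*(A_\nu)\le Cu^{-q}$. Thus $f\in\mathcal N$.

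If $t_n\le2u_\nu$, then $2^{L_\nu}\le c_n^{-2}$, so $A_\nu\subset\Lambda_n$. Hence $T_n$ keeps every coefficient of modulus at least $t_n$. It follows that $f-T_nf$ consists of one final segment from each $A_\nu$ with $u_\nu<t_n$. By Abel summation, such a segment has norm at most $Cu_\nu^{1-q/p}=Cu_\nu^\alpha$. These bounds sum to at most $Ct_n^\alpha$, so $f\in\mathcal T$. $\square$

#### 5.1.4 Necessity

If (D) fails, there is a sequence of signed sets $A\subset\{|\lambda|\le J\}$ along which

$$\eta=\frac{\|h_A\|^p+\omega^*(A)+2^{Jq/2}}{\omega(A)}\longrightarrow0 .$$

In particular $\omega(A)\to\infty$. Deleting the indices below a fixed level changes $\omega(A)$ and $\|h_A\|$ by bounded amounts, so it preserves $\eta\to0$.

We can therefore choose $A_\nu$ and $L_\nu$ inductively, with all levels of $A_\nu$ above $L_{\nu-1}$ and with the ratio $\eta_\nu$ as small as we wish. Then

$$u_\nu\le u_\nu2^{L_\nu/2}\le(\nu\eta_\nu)^{1/q}.$$

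In the order given by Lemma 5.1, initial segments satisfy $\|h_{A'}\|^p\le C\nu\sqrt{\eta_\nu}\,u_\nu^{-q}$. So the hypotheses of Lemma 5.2 hold if $\eta_\nu$ decreases fast enough. We obtain a bounded $f\in MS\setminus\mathcal W$. $\square$

## 6 Beyond Muckenhoupt weights

### 6.1 A larger class of weights

The Hausdorff content of dimension $1/2$ is $\mathcal H(E)=\inf\sum_i|I_i|^{1/2}$, the infimum being over countable covers of $E$ by intervals. For $r>0$ and an interval $I\subset[0,1]$ of positive length, put $\Phi_r(I)=\mu(I)|I|^{-r/2}$.

**Definition 6.1.** We say that $w\in\mathcal C_r$ if for each $\eta>0$ there is $c(\eta)>0$ with the following property. For every interval $I\subset[0,1]$ and every finite family of subintervals $I_i$ of $I$,

$$\mathcal H\Big(\bigcup_iI_i\Big)\ge\eta|I|^{1/2}\ \Longrightarrow\ \sum_i\Phi_r(I_i)\ge c(\eta)\,\Phi_r(I).$$

Taking a single subinterval shows that such a weight is doubling, so (S) holds.

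**Proposition 6.1.**

*(a) $\mathcal A_r\subset\mathcal C_r$ for $r>1$.*

*(b) If $\mu(I')/\mu(I)\ge c(|I'|/|I|)^{(r+1)/2}$ for all intervals $I'\subset I$, then $w\in\mathcal C_r$. In particular, every doubling weight belongs to some $\mathcal C_r$.*

*(c) If $w(y)\asymp\prod_{k=1}^N|y-y_k|^{a_k}$, with distinct $y_k$ and any $a_k>-1$, then $w\in\mathcal C_1$.*

*Proof.* (a) Pass to a subfamily with the same union and overlap at most two. Let $v(I)=\int_Iw^{-1/(r-1)}$. Hölder's inequality gives $|I_i|^{1/2}\le\Phi_r(I_i)^{1/r}v(I_i)^{1-1/r}$, and then

$$\eta|I|^{1/2}\le\sum_i|I_i|^{1/2}\le\Big(\sum_i\Phi_r(I_i)\Big)^{1/r}(2v(I))^{1-1/r}.$$

We conclude with $v(I)^{r-1}\le C|I|^r/\mu(I)$.

(b) Sum the inequalities $\Phi_r(I_i)\ge c(|I_i|/|I|)^{1/2}\Phi_r(I)$.

(c) Let $0<\delta<1$. Integration of a power shows that $w(y)\ge c_\delta\mu(I)/|I|$ whenever $y\in I$ is at distance at least $\delta|I|$ from all the $y_k$. The $2\delta|I|$-neighbourhood of these points has content at most $2N(\delta|I|)^{1/2}$. Choose $\delta$ so that this is at most $\eta|I|^{1/2}/2$.

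The $I_i$ not contained in this neighbourhood then satisfy $\sum|I_i|^{1/2}\ge\eta|I|^{1/2}/2$. Each of them contains an interval of length $\delta|I_i|$ on which the lower bound for $w$ holds. So $\Phi_1(I_i)\ge\delta c_\delta|I_i|^{1/2}\mu(I)/|I|$, and we sum over $i$. $\square$

**Theorem 6.1.** *If $w\in\mathcal C_r$ for some $r<p$, then*

$$\omega(A)\le C\|h_A\|^p\quad\text{for every signed set }A.\tag{11}$$

*Consequently $MS=\mathcal B\cap\mathcal W$ for all $0<\alpha<1$ and all $\kappa$ with $C_1\kappa^2\ge\alpha p$.*

Every $\mathcal A_p$ weight belongs to $\mathcal A_r$ for some $r\in(1,p)$ (Muckenhoupt (1972)). So this theorem contains Theorem 6.1 of Chesneau (2004).

### 6.2 Proof of Theorem 6.1

By Theorem 5.1 it suffices to prove (11). Write $h=\sum_A\varepsilon_\lambda\psi_\lambda$, and let $h_j$ be its part with levels at most $j$.

#### 6.2.1 The level sets of $h$ have large content

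This step is modelled on the classical argument by which sets of small content are removable for Hölder functions.

Fix $\lambda\in A$ of level $j$. For every interval $I$,

$$\Big|\int_Ih\psi_\lambda\,dy\Big|\le C2^{j/2}|I|^{1/2}.\tag{12}$$

Indeed, by orthogonality, the $\psi_{\lambda'}$ with $S_{\lambda'}\subset I$ contribute nothing unless $\lambda'=\lambda$. In that case the contribution has modulus $1\le2^{j/2}|I|^{1/2}$. Any other contributing support contains an endpoint of $I$. There are at most $C$ of these at each level $l$, and each contributes at most $C2^{(j+l)/2}\min(|I|,2^{-l})$. Summing over $l$ gives (12).

Let $X=\{y\in S_\lambda:|h(y)|>c_02^{j/2}\}$. Cover $X$ by intervals $I_i$. We may take them open, at an arbitrarily small cost, and then disjoint, by passing to the components of their union. By (12),

$$1=\Big|\int h\psi_\lambda\,dy\Big|\le Cc_0+C2^{j/2}\sum_i|I_i|^{1/2}.$$

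Fix $c_0$ small. There is then an $\eta>0$, independent of $A$ and $\lambda$, such that

$$\mathcal H(X)\ge2\eta|S_\lambda|^{1/2}.\tag{13}$$

#### 6.2.2 Good indices

Fix $s\in(r,p)$. For $\lambda\in A$, put

$$R_\lambda=\sum_{\lambda'\in A,\ |\lambda'|>|\lambda|}2^{(|\lambda'|-|\lambda|)s/2}\mu(S_{\lambda'}\cap S_\lambda).$$

Exchanging the sums, and using (W1) and $s<p$, we get

$$\sum_A2^{|\lambda|p/2}R_\lambda\le C_0\sum_A2^{|\lambda|p/2}\mu(S_\lambda).$$

Call $\lambda$ *good* if $R_\lambda\le2C_0\mu(S_\lambda)$. The good indices carry at least half of the sum on the right.

#### 6.2.3 From content to measure

Let $\lambda$ be good, of level $j$. We claim that

$$\mu\{y\in S_\lambda:\ |h(y)|>c_02^{j/2}/2\}\ge c\,\mu(S_\lambda).\tag{14}$$

For $m\ge1$, let $U_m$ be the union of the sets $S_{\lambda'}\cap S_\lambda$ with $\lambda'\in A$ and $|\lambda'|>j+m$. Those with more than one point are intervals of length at least $2^{-|\lambda'|}$. Summing over these, goodness gives

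$$\mu(U_m)\le C2^{-ms/2}\mu(S_\lambda),\qquad\sum\Phi_r(S_{\lambda'}\cap S_\lambda)\le C2^{-m(s-r)/2}\Phi_r(S_\lambda).\tag{15}$$

Fix $m$ with $C2^{-m(s-r)/2}<c(\eta)$. The condition $\mathcal C_r$ forces $\mathcal H(U_m)<\eta|S_\lambda|^{1/2}$. Let $Z$ be the set $X\setminus U_m$ with the dyadic rationals removed. By (13), $\mathcal H(Z)\ge\eta|S_\lambda|^{1/2}$.

For $M>m$, let $Z_M\subset S_\lambda$ be the union of the open dyadic intervals of length $2^{-j-M}$ which meet $Z$. A second use of $\mathcal C_r$ gives

$$\mu(Z_M)\ge c2^{-Mr/2}\mu(S_\lambda).$$

Since $s>r$, (15) gives $\mu(U_M)\le\mu(Z_M)/2$ for $M$ large.

No interval of $Z_M$ meets an $S_{\lambda'}$ with $\lambda'\in A$ and $j+m<|\lambda'|\le j+M$. Otherwise it would be contained in that support, although it contains a point of $Z$. Consequently $h=h_{j+m}$ on $Z_M\setminus U_M$, and in particular on $Z$.

On each interval of $Z_M$, the oscillation of $h_{j+m}$ is zero in the Haar case, and at most $C2^{(j+m)/2}\varpi(2^{m-M})$ otherwise. For $M$ large, this is at most $c_02^{j/2}/2$. Then $|h|>c_02^{j/2}/2$ on $Z_M\setminus U_M$. The choices of $m$ and $M$ do not depend on $A$ or $\lambda$, so (14) follows.

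#### 6.2.4 Conclusion

By Lemma 3.2, (14) and the bounded overlap,

$$\omega(A)\le C\sum_{\lambda\text{ good}}2^{|\lambda|p/2}\mu(S_\lambda)\le C\sum_j2^{jp/2}\mu\{|h|>c_02^{j/2}/2\}\le C\int|h|^p\,d\mu .\qquad\square$$

## 7 Examples

### 7.1 Variance functions with zeros and poles

Let $g(x)=\prod_{k=1}^N|x-x_k|^{\gamma_k}$, with distinct $x_k\in[0,1]$. The warping is defined exactly when all $\gamma_k<1/2$. In that case

$$w(y)\asymp\prod_k|y-G(x_k)|^{a_k},\qquad a_k=\frac{2\gamma_k}{1-2\gamma_k}>-1 .$$

By Proposition 6.1(c) and Theorem 6.1, identity (2) holds in this whole range, for every $p>1$ and every basis of Section 2.1.

The condition $w\in\mathcal A_p$ requires $a_k<p-1$, that is $\gamma_k<(p-1)/(2p)$, for all $k$. When it fails, $w^{-1/(p-1)}$ is not integrable, and some of the functionals $f\mapsto\beta_\lambda$ are unbounded in $\mathbb L^p$ norm.

### 7.2 A maxiset which is not classical

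The next example shows that $r<p$ cannot be replaced by $r=p$ in Theorem 6.1. It also shows that the factor $\ell(u)$ in (4) is attained on the maxiset.

**Proposition 7.1.** *Take the Haar basis and $1\le p<\infty$. There is a bounded $g$ with $C_1=1$ such that $w\in\mathcal C_p$, $w\in\mathcal A_r$ for all $r>p$, and the following holds. For every $\alpha\in(0,1)$ and $\kappa^2\ge\alpha p$, some bounded $f\in MS$ satisfies*

$$\limsup_{u\to0}\frac{u^q\,\omega\{|\beta_\lambda|\ge u\}}{\sqrt{\ln(1/u)}}>0 .$$

*In particular $MS\ne\mathcal B\cap\mathcal W$. For $p=1$ one may take $g\equiv1$.*

*Proof.* **The weight.** Let $E_0=[1/4,1/2)$. Obtain $E_{i+1}$ from $E_i$ by replacing each of its constituent intervals by the first two quarters of that interval. Thus $E_i$ consists of $2^i$ dyadic intervals of length $4^{-i-1}$. Put

$$K=\bigcap_i\overline{E_i},\qquad\rho(y)=\operatorname{dist}(y,K),\qquad a=\frac{p-1}2 .$$

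For an interval $I$ and $0<\delta<1$, the part of $K$ within distance $|I|$ of $I$ is covered by $C\delta^{-1/2}$ intervals of length $\delta|I|$. So

$$|\{y\in I:\rho(y)<\delta|I|\}|\le C\delta^{1/2}|I| .$$

With $D_I=\sup_I\rho$, it follows that

$$D_I\ge c|I|,\qquad\frac1{|I|}\int_I\rho^b\asymp D_I^b\quad\text{for each fixed }b>-1/2.\tag{16}$$

Indeed, if $D_I\ge2|I|$ then $\rho\asymp D_I$ on $I$. Otherwise $D_I\asymp|I|$, and we use the preceding distribution bound.

For $r>p$ we have $a/(r-1)<1/2$, so (16) shows that $\rho^a\in\mathcal A_r$. For $I'\subset I$ we have $D_I\le D_{I'}+|I|\le CD_{I'}|I|/|I'|$. So $\rho^a$ satisfies the hypothesis of Proposition 6.1(b) with $r=p$.

Now divide each interval $[2^{-\nu},2^{1-\nu})$, $\nu\ge1$, into $2^{\nu^2-\nu}$ dyadic *cells* of length $2^{-\nu^2}$. On each cell, let $w$ be the affine copy of $\rho^a|_{[0,1]}$, divided by $\int_0^1\rho^a$.

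By (16), the averages of $w$ and $w^{-1/(r-1)}$ are $\asymp1$ on any subinterval of a cell which reaches one of its endpoints. The same then holds on any interval not contained in a cell. Hence $w\in\mathcal A_r$ for all $r>p$. The inequality of Proposition 6.1(b) also persists: if $I'$ lies in a cell $Q$ and $I$ does not, compare $I'$ with $I\cap Q$. So $w\in\mathcal C_p$.

Let $G$ be the inverse of $y\mapsto\int_0^yw$, and let $g=\sqrt{w\circ G}$, modified on a null set so as to be positive. This $g$ is bounded, has $C_1=1$, and gives the weight $w$.

**The signed sets.** The Haar functions of the intervals of $E_i$ sum to $2^{i+2}1_{E_{i+1}}-2^{i+1}1_{E_i}$. Over the generations $i<\nu$, their sum telescopes to

$$2^{\nu+1}1_{E_\nu}-2\cdot1_{E_0}.$$

By (16), $\int_{E_i}\rho^a\asymp2^i4^{-i(1+a)}=2^{-ip}$. So in $\mathbb L^p(\rho^a)$ this sum has bounded norm, while the $p$th powers of the norms of its terms add up to $\asymp\nu$.

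Let $A_\nu$ consist of the copies of these $\nu$ generations in all the cells of $[2^{-\nu},2^{1-\nu})$, with positive signs, ordered cell by cell. Its levels are at most $L_\nu=\nu^2+2\nu$. Rescaling to a cell multiplies $p$th powers of norms by a constant times $s_\nu=2^{\nu^2(p/2-1)}$. In the notation of Lemma 5.2,

$$u_\nu^{-q}=\omega(A_\nu)/\nu\asymp2^{\nu^2-\nu}s_\nu=2^{\nu^2p/2-\nu}.$$

An initial segment $A'$ consists of complete cells and at most one incomplete cell. So by (5),

$$\|h_{A'}\|^p\le C(2^{\nu^2-\nu}+\nu)s_\nu\le Cu_\nu^{-q}.$$

Finally, $\ell(u_\nu)\asymp\nu$, $u_{\nu+1}/u_\nu\to0$, and $\sum_\nu u_\nu2^{L_\nu/2}<\infty$ because $p>q$. Lemma 5.2 and Theorem 4.1 give a bounded $f\in MS$ with

$$u_\nu^q\,\omega\{|\beta_\lambda|\ge u_\nu\}\ge\nu\ge c\,\ell(u_\nu)$$

for all large $\nu$. $\square$
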